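# Learning with Refutation: the Critical Probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jain studied machines that learn a class of languages and either identify or refute every input containing a finite sample unrepresentative of the class. He showed that some finitely identifiable classes have no such learner. We ask how far this result can be strengthened against probabilistic machines, and answer the question completely for informants. If a class is identifiable in the limit from informants, its best success probability is either $1/2$ or one of $1, 2/3, 3/5, 4/7,\ldots$. Each of these values occurs for a finitely identifiable indexed family of pairwise disjoint finite languages. For arbitrary classes of r.e. languages, the positive values are exactly the numbers $1/(n+1-m/j)$ with integers $1\le m\le n$ and $j\ge m$. If refutation is compulsory, only the values $1/n$ remain. For texts, finitely identifiable classes have value $1/2$ or $1$, while classes identifiable in the limit attain every $j/(2j-1)$.

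## 1 Introduction

In Gold's model of learning [Gol67], a machine reads data about a language and produces a sequence of grammars. It identifies the input if this sequence settles on a correct grammar. The data form either a text, which lists the members of the language, or an informant, which classifies every number as a member or a nonmember. Nothing is asked of the machine on languages outside the class $\mathcal L$ that it is meant to learn.

Mukouchi and Arikawa [MA93] asked the machine to refute all such inputs by giving an irrevocable signal. Lange and Watson [LW94] asked for the signal only when finitely many data rule out every member of $\mathcal L$. For informants these criteria are called **InfRef** and **InfJRef**. Jain [Jai98] relaxed both by accepting a correct identification in place of a refutation. This gives **EInfRef**, **EInfJRef** and their analogues for texts, such as **ETxtJRef**. Further deterministic models of refutation appear in [JKWZ03, MS03].

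Jain proved that even his relaxed requirement is severe. Some classes can be learned from texts with a single conjecture and yet lie outside **EInfJRef**, and likewise for **ETxtJRef** [Jai98, Theorems 24 and 25]. We ask how badly a learner can be made to fail on such a class. Call the best success probability of a probabilistic learner the *value* of the class. An identifiable class has value at least $1/2$, because a machine can toss a coin to choose between learning and refuting. The question is which values occur.

For **EInfRef** and **EInfJRef** we prove that the positive values are exactly the numbers
$$\frac{1}{\,n+1-m/j\,}\qquad(1\le m\le n,\ \ j\ge m).$$
In decreasing order they have order type $\omega^2$:
$$1,\tfrac23,\tfrac35,\tfrac47,\ldots;\qquad \tfrac12,\tfrac37,\tfrac25,\tfrac5{13},\ldots;\qquad \tfrac13,\tfrac4{13},\tfrac3{10},\tfrac5{17},\ldots;\qquad\ldots$$
Every value from $1/2$ upwards is attained by a finitely identifiable indexed family of pairwise disjoint finite languages. This determines all possible strengths of Jain's separation for informants. Under **InfRef** and **InfJRef** the only positive values are $1/n$, so all the others are due to Jain's relaxation.

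Texts behave differently. For a finitely identifiable class, any success probability above $1/2$ already yields a deterministic **ETxtJRef**-learner. For classes identifiable in the limit, all the values $j/(2j-1)$ return. We do not classify the values for texts in general.

The closest earlier results concern probabilistic inference of functions without refutation. Pitt [Pit89] showed that the critical probabilities for identification in the limit are the numbers $1/n$. Kinber and Zeugmann [KZ91] found the same numbers for reliable inference with one-sided error. For finite identification, Freivalds [Fre79] found the numbers $j/(2j-1)$. That hierarchy becomes intricate below $1/2$ [DKV95], and its Popperian version has order type $\varepsilon_0$ [Amb08]. We know of no earlier classification for the criteria considered here.

## 2 Preliminaries

For recursion theory we refer to [Soa87]. $N$ is the set of natural numbers, and a language is an r.e. subset of $N$. $W_e$ is the language with grammar $e$, and $W_{e,s}\subseteq\{x\mid x<s\}$ is its approximation after $s$ steps. We use Cantor's pairing function, so $\langle e,y\rangle\ge y$. An *indexed family* is a uniformly recursive family of languages.

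A text for $X\subseteq N$ is an infinite sequence of all and only the elements of $X$, possibly with pauses $\#$. An informant for $X$ similarly lists the pairs $(x,\chi_X(x))$. As in [Jai98], $X$ need not be r.e. We write $T[s]$ for an initial segment of length $s$, $\diamond$ for concatenation, and $\mathrm{content}(\sigma)$ for the set of numbers in a text segment $\sigma$.

A set is identified with its characteristic sequence, so $X[s]$ is a binary string. The *closure* of $\mathcal L$ consists of the sets $X$ such that each $X[s]$ begins some member of $\mathcal L$. A $\Pi^0_1$ class is the class of infinite paths through a recursive binary tree. Equivalently, it consists of the sets that have no initial segment in a given r.e. set of strings.

A learning machine is an algorithm that maps finite segments to $N\cup\{?,\bot\}$. Once it outputs $\bot$, it does so on all extensions, and we say that it *refutes* the input. It *identifies* a text or informant for $X$ if its outputs converge to a grammar for $X$.

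**Definition 1** [Gol67] A class is in **TxtEx** (respectively, **InfEx**) iff some machine identifies every text (informant) for each of its members. It is in **TxtFin** iff some machine does so from texts, with only ? preceding the final grammar.

We use two standard facts.

**Proposition 2** (see [Soa87])

*(a) If $\{X\}$ is a $\Pi^0_1$ class relative to $B$, then $X$ is recursive in $B$.*

*(b) There are r.e. sets $B_1,B_2,\ldots$ such that no $B_l$ is recursive in $B_1\oplus\cdots\oplus B_{l-1}$. For $l=1$ this means that $B_1$ is not recursive.*

## 3 Probabilistic Learning with Refutation

A *probabilistic machine* $\mathbf M$ is a total learning algorithm that receives one fair coin toss with each datum. Neither totality nor the rate of tosses is a restriction, since our criteria allow a machine to be slowed down.

For an input $T$, let $\mathrm{id}_{\mathbf M}(T)$ and $\mathrm{ref}_{\mathbf M}(T)$ be the probabilities that $\mathbf M$ identifies $T$ and that it refutes $T$. For finite $\sigma$, let $\mathrm{ref}_{\mathbf M}(\sigma)=\Pr[\mathbf M(\sigma)=\bot]$. This is a rational number computable from $\sigma$, and $\mathrm{ref}_{\mathbf M}(T[s])$ increases to $\mathrm{ref}_{\mathbf M}(T)$. We drop the subscript when the machine is clear.

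Slowing down all programs gives an effective list $\mathbf M_0,\mathbf M_1,\ldots$ of probabilistic machines such that every probabilistic machine has the same functions id and ref on infinite inputs as one in the list.

Say that a text (informant) *contradicts* $\mathcal L$ if one of its initial segments begins no text (informant) for a member of $\mathcal L$. This is what [Jai98] calls containing an unrepresentative sample. An informant for $X$ contradicts $\mathcal L$ iff $X$ is outside the closure of $\mathcal L$.

**Definition 3** Let $0<p\le1$, and let $\mathbf J$ be a criterion in the table below. $\mathcal L\in\mathbf{Prob}^p\mathbf J$ iff some probabilistic machine has $\mathrm{id}\ge p$ on every input for a member of $\mathcal L$, and also meets the requirement for $\mathbf J$.

| $\mathbf J$ | Requirement | Inputs to which it applies |
|---|---|---|
| **InfRef** | $\mathrm{ref}\ge p$ | informants for sets outside $\mathcal L$ |
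| **InfJRef** | $\mathrm{ref}\ge p$ | informants that contradict $\mathcal L$ |
| **EInfRef** | $\mathrm{id}+\mathrm{ref}\ge p$ | all informants |
| **EInfJRef** | $\mathrm{id}+\mathrm{ref}\ge p$ | informants that contradict $\mathcal L$ |
| **ETxtJRef** | $\mathrm{id}+\mathrm{ref}\ge p$ | texts that contradict $\mathcal L$ |

The *$\mathbf J$-value* of $\mathcal L$ is the supremum of such $p$, or $0$ if there is none.

For deterministic machines these are the criteria $\mathbf J$ of [Jai98]. Among the four informant criteria, **EInfJRef** is the least demanding.

For informants it suffices to consider machines that read $X[0],X[1],\ldots$. Given any other informant, one runs such a machine on the longest string determined by the data so far. We therefore write $\mathrm{id}(X)$ and $\mathrm{ref}(X)$.

A *team* is a finite list of deterministic machines. We regard it as the probabilistic machine that picks a member uniformly at random and follows it. Fair coins complete this choice with probability one. A team consisting of a learner and a machine that always refutes gives the following.

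**Proposition 4** *Every class in **InfEx** is in $\mathbf{Prob}^{1/2}\mathbf J$ for each of the four informant criteria. Also, $\mathbf{TxtEx}\subseteq\mathbf{Prob}^{1/2}\mathbf{ETxtJRef}$.*

**Definition 5** A number is *critical* iff it equals $1/(n+1-m/j)$ for some integers $1\le m\le n$ and $j\ge m$.

For fixed $n$ these numbers lie in $(\frac1{n+1},\frac1n]$ and include $\frac1n$. Only finitely many of them exceed any given number larger than $\frac1{n+1}$. Thus they form a decreasing sequence with limit $\frac1{n+1}$.

## 4 Results

This section deals with informants. We first show that every success probability can be raised to a critical one. We then show that no critical probability can be raised in general.

### 4.1 Containment Results

The first lemma is Pitt's argument [Pit89], adapted to grammars and stated in terms of intervals.

**Lemma 6** *Let $\mathbf M$ be a probabilistic machine. There are deterministic machines $\mathbf P_t$, for rational $t>0$, which never refute and have the following property. For every $X$ there is an open interval $I_X\subseteq(0,1-\mathrm{ref}(X))$ of length $\mathrm{id}(X)$ such that $\mathbf P_t$ identifies $X$ whenever $t\in I_X$.*

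PROOF. Let $v$ be the probability that $\mathbf M$ converges to a number on $X$. Put $I_X=(v-\mathrm{id}(X),v)$. This interval has the required length and position.

Let $E_{k,s}$ be the event that $\mathbf M$ outputs one and the same number on $X[k],\ldots,X[s]$. On input $X[s]$, the machine $\mathbf P_t$ finds the least $k\le s$ with $\Pr(E_{k,s})\ge t$, and outputs ? if there is none. Let $G$ be the finite set of numbers that $\mathbf M$ can output on $X[k]$. Then $\mathbf P_t$ outputs a grammar for
$$\bigcup\{W_e\mid e\in G,\ W_{e,s}\subseteq X\},$$
chosen to depend only on the set of indices in the union.

Suppose $t\in I_X$, and put $E_k=\bigcap_{s\ge k}E_{k,s}$. Since $\Pr(E_k)$ increases to $v>t$, the chosen $k$ settles on the least $k$ with $\Pr(E_k)\ge t$. The probability of convergence to a wrong grammar is less than $t$, so the final $G$ contains a grammar for $X$. The indices in the union settle on those $e\in G$ with $W_e\subseteq X$. Hence $\mathbf P_t$ identifies $X$. ∎

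The next lemma tells us which thresholds $t$ to give to the members of a team.

**Lemma 7** *Let $\ell_1,\ell_2,z$ be positive rationals and $w_1,w_2,w$ positive integers. Suppose that, for all $i,j\in N$,*
$$i\ell_1+j\ell_2\le z\ \Longrightarrow\ iw_1+jw_2\le w.$$
*Then there are positive rationals $t_1,\ldots,t_w$ such that, for $k=1,2$, every closed interval of length $\ell_k$ in $[0,z]$ contains $t_h$ for at least $w_k$ indices $h$.*

PROOF. For $h\in N$ put $t_h=\min\{i\ell_1+j\ell_2\mid iw_1+jw_2\ge h\}$. This sequence is nondecreasing, with $t_0=0<t_1$ and $t_{w+1}>z$. It also satisfies $t_{h+w_k}\le t_h+\ell_k$.

Given $[x,x+\ell_k]\subseteq[0,z]$, take the largest $h$ with $t_h\le x$. Then $t_{h+1},\ldots,t_{h+w_k}$ lie in the interval. As they are at most $z$, their indices are at most $w$. ∎

The following theorem limits what any separation can achieve.

**Theorem 8** *Suppose $\mathcal L\in\mathbf{Prob}^{p_0}\mathbf J$, and let $n=\lfloor1/p_0\rfloor$.*

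*(a) Suppose $\mathbf J$ is **EInfRef** or **EInfJRef**, and $q=a/b$ is the least critical number with $q\ge p_0$. Then a team of size $b$ witnesses $\mathcal L\in\mathbf{Prob}^q\mathbf J$.*

*(b) Suppose $\mathbf J$ is **InfRef** or **InfJRef**. Then a team of size $n$ witnesses $\mathcal L\in\mathbf{Prob}^{1/n}\mathbf J$.*

*In particular, $\mathcal L$ has a deterministic $\mathbf J$-learner if $p_0>2/3$ in (a), or if $p_0>1/2$ in (b).*

PROOF. Let $\mathbf M$ witness the hypothesis, and take $\mathbf P_t$ and $I_X$ from Lemma 6.

(a) We have $q\le1/n$. Choose a rational $p$ with $1/(n+1)<p<p_0$ such that $[p,q)$ contains no critical number. Choose a rational $\varepsilon>0$ with $p+\varepsilon<p_0$.

**Claim 9** *Let $0\le\rho\le1-np$ and $i,j\in N$. If $ip+j(p-\rho)\le1-\rho$, then $ia+j((n+1)a-b)\le na$.*

PROOF. (of Claim) If $j=0$, then $ip\le1$, so $i\le n$. Suppose $j\ge1$. Then
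$$(i+j)p\le1+(j-1)\rho\le1+(j-1)(1-np).$$
With $m=n-i$, this rearranges to $n+1-1/p\le m/j$. The left side is positive, so $1\le m\le n$.

If $m/j<n+1-1/q$, then $m<j$, and $1/(n+1-m/j)$ is a critical number in $[p,q)$. Hence $n+1-1/q\le m/j$. Multiplying by $aj$ proves the claim. □

For each of the finitely many multiples $\rho$ of $\varepsilon$ in $[0,1-np]$, apply Lemma 7 with
$$\ell_1=p,\quad \ell_2=p-\rho,\quad z=1-\rho,\qquad w_1=a,\quad w_2=(n+1)a-b,\quad w=na.$$
These parameters are positive, since $p$ and $q$ exceed $1/(n+1)$. Call the resulting thresholds $t_1(\rho),\ldots,t_{na}(\rho)$.

In our team, $b-na$ members refute at once. The other $na$ members are *active*, and behave as follows on input $\sigma$.

1. Suppose $\mathrm{ref}_{\mathbf M}(\sigma)\le1-np$. Let $\rho$ be the largest multiple of $\varepsilon$ not exceeding $\mathrm{ref}_{\mathbf M}(\sigma)$. The $h$-th active member outputs $\mathbf P_{t_h(\rho)}(\sigma)$.
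2. Suppose $\mathrm{ref}_{\mathbf M}(\sigma)>1-np$. The active members form $n$ fixed groups of size $a$. One group refutes. The others follow $\mathbf P_p,\mathbf P_{2p},\ldots,\mathbf P_{(n-1)p}$, respectively.

Fix an input $X$.

*Case 1:* $\mathrm{ref}_{\mathbf M}(X)>1-np$.

Rule 2 applies from some point on, so at least $a$ members refute. If $X\in\mathcal L$, then $I_X$ is a subinterval of $(0,np)$ of length greater than $p$. It contains one of $p,\ldots,(n-1)p$, so $a$ members identify $X$.

*Case 2:* $\mathrm{ref}_{\mathbf M}(X)\le1-np$.

Rule 1 always applies, and $\rho$ settles on a value with $\rho\le\mathrm{ref}_{\mathbf M}(X)\le\rho+\varepsilon$. Thus $I_X\subseteq[0,1-\rho]$. If $X\in\mathcal L$, then $I_X$ is longer than $p$, so at least $a$ members identify $X$.

If $\mathbf J$ requires $X$ to be identified or refuted, then $I_X$ has length at least $p_0-\rho-\varepsilon>p-\rho$. So at least $(n+1)a-b$ members identify $X$. Together with the $b-na$ members that refute, this gives $a$ successful members.

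(b) Choose a rational $p$ with $1/(n+1)<p<p_0$. The $n$ members follow $\mathbf P_p,\ldots,\mathbf P_{np}$ while $\mathrm{ref}_{\mathbf M}(\sigma)\le1-np$. Afterwards they use rule 2 with $a=1$.

Every set that must be refuted has $\mathrm{ref}_{\mathbf M}(X)\ge p_0>1-np$, so it falls under Case 1, which is verified as before. For $X\in\mathcal L$ in Case 2, the interval $I_X\subseteq(0,(n+1)p)$ is longer than $p$. It therefore contains one of $p,\ldots,np$. ∎

### 4.2 Separation Results

Our examples use a $\Pi^0_1$ class divided into $k$ levels. Each level is learnable by itself, but the levels compete for the probability available to a single machine. For $k=2$ the construction is a form of the familiar countable $\Pi^0_1$ class with one nonrecursive member (see [CCSSW86]).

**Lemma 10** *For each $k\ge1$ there is a $\Pi^0_1$ class $\mathcal H^k$, partitioned into nonempty levels $\mathcal H^k_0,\ldots,\mathcal H^k_{k-1}$, such that:*

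*(a) each level is in **InfEx**;*

*(b) each union $\mathcal H^k_l\cup\cdots\cup\mathcal H^k_{k-1}$ equals its closure;*

*(c) every probabilistic machine satisfies*
$$\inf_{X\in\mathcal H^k_0}\bigl(\mathrm{id}(X)+\mathrm{ref}(X)\bigr)+\sum_{l=1}^{k-1}\ \inf_{X\in\mathcal H^k_l}\mathrm{id}(X)\ \le\ 1.$$

*Moreover, $\mathcal H^1=\{\emptyset\}$.*

PROOF. The case $k=1$ is immediate. Let $k\ge2$, and omit the superscript.

Take the sets $B_h$ from Proposition 2(b). Put $\mu_h(y)=0$ if $y\notin B_h$, and $\mu_h(y)=s+1$ if $y$ enters $B_h$ at step $s$. The relation $v\ne\mu_h(y)$ is r.e.

Identify $N$ effectively with the set of matrices over $N$ that have between $1$ and $k-1$ rows and at least one column. For $1\le l<k$ and $x\ge1$, let
$$u(l,x)=\bigl(\mu_h(y)\bigr)_{1\le h\le l,\ 0\le y<x},\qquad U_l=\{u(l,x)\mid x\ge1\}.$$
The set $U_l$ has r.e. complement and is Turing equivalent to $B_1\oplus\cdots\oplus B_l$.

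Let $\mathcal H$ consist of the sets $X$ whose complement $\overline X$ is contained in $U_1\cup\cdots\cup U_{k-1}$ and is closed under taking nonempty upper left submatrices. Violations of these conditions can be enumerated, so $\mathcal H$ is a $\Pi^0_1$ class.

If $X\in\mathcal H$ and $\overline X\cap U_l$ is infinite, then $\overline X$ contains all of $U_1\cup\cdots\cup U_l$. Hence, for a unique $l$ with $0\le l<k$, the set $\overline X$ consists of $U_1\cup\cdots\cup U_l$ and finitely many matrices with more than $l$ rows. We place $X$ in $\mathcal H_l$. Each level is nonempty, since the finite part may be empty.

For (a), a learner collects the negative examples with more than $l$ rows and removes them from the fixed r.e. set $N-(U_1\cup\cdots\cup U_l)$. For (b), the union is $\mathcal H$ if $l=0$, and is $\{X\in\mathcal H\mid X\cap U_l=\emptyset\}$ otherwise. For (c) we need a claim.

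**Claim 11** *If $l\ge1$, every $\Pi^0_1$ class that meets $\mathcal H_l$ also meets $\mathcal H_{l-1}$.*

PROOF. (of Claim) Let $\mathcal Z$ be such a class and let $X\in\mathcal Z\cap\mathcal H_l$. Consider the members of $\mathcal Z\cap\mathcal H$ that agree with $X$ on all matrices whose number of rows differs from $l$. They form a $\Pi^0_1$ class relative to $B_1\oplus\cdots\oplus B_{l-1}$.

Since $X$ computes $B_l$, Proposition 2 shows that this class has a member $Y\ne X$. Then $\overline Y\cap U_l$ is a proper subset of $U_l$, hence finite. So $Y\in\mathcal H_{l-1}$. □

Fix a machine $\mathbf M$ and $\varepsilon>0$. Put $\mathcal Z_k=\mathcal H$ and choose $X_{k-1}\in\mathcal H_{k-1}$. We proceed downwards through $l=k-1,\ldots,1$.

Suppose $X_l\in\mathcal Z_{l+1}\cap\mathcal H_l$ has been chosen. By countable additivity there are a finite set $G_l$ of grammars for $X_l$, a number $s_l$, and a rational $\gamma_l>\mathrm{id}(X_l)-\varepsilon$ such that $Y=X_l$ satisfies
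$$\Pr\bigl[\mathbf M(Y[s])\in G_l\text{ for all }s\ge s_l\bigr]\ \ge\ \gamma_l. \tag{1}$$
This probability is the limit of a nonincreasing sequence of rationals computed from initial segments of $Y$. So the sets $Y\in\mathcal Z_{l+1}$ satisfying (1) form a $\Pi^0_1$ class $\mathcal Z_l$. By Claim 11 we can choose $X_{l-1}\in\mathcal Z_l\cap\mathcal H_{l-1}$.

The last set $X_0$ satisfies (1) for every $l\ge1$. Since $X_0,\ldots,X_{k-1}$ are distinct, the events in (1) for $Y=X_0$ are pairwise disjoint. In none of them does $\mathbf M$ identify or refute $X_0$. Therefore
$$\mathrm{id}(X_0)+\mathrm{ref}(X_0)+\sum_{l=1}^{k-1}\bigl(\mathrm{id}(X_l)-\varepsilon\bigr)\le1.$$
As $\varepsilon$ was arbitrary, (c) follows. ∎

The next theorem shows that Theorem 8(a) is optimal. Its proof borrows from [Jai98, Theorem 32] the idea of punishing a refutation by placing refuted languages in the class. Here a machine that refutes with high probability has too little left for learning. A machine that refutes with low probability must identify too many sets outside the class.

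**Theorem 12** *For every critical $c$ there is a class $\mathcal L\in\mathbf{Prob}^c\mathbf{EInfRef}$ that is not in $\mathbf{Prob}^q\mathbf{EInfJRef}$ for any $q>c$. If $c>1/2$, the class can be taken to be an indexed family of pairwise disjoint finite languages that belongs to **TxtFin**.*

PROOF. Write $c=1/(n+1-m/j)$ as in Definition 5, and put $k=j+n-m$. Call the levels $0,\ldots,j-1$ of $\mathcal H^k$ *low*, and the remaining $n-m$ levels *high*. Fix recursive trees $S_k$ and $S_n$ whose classes of paths are $\mathcal H^k$ and $\mathcal H^n$.

We give each machine its own column of $N$. Put
$$e*Y=\{\langle e,0\rangle\}\cup\{\langle e,y+1\rangle\mid y\in Y\}.$$
The string $Y[s]$ determines $(e*Y)[s]$. We may thus define a computable function by
$$r_e(Y[s])=\mathrm{ref}_{\mathbf M_e}\bigl((e*Y)[s]\bigr).$$
Let $\sigma_e$ be the first string of $S_k$, in length-lexicographic order, with $r_e(\sigma_e)>1-nc$, if there is one.

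- If $\sigma_e$ does not exist, let $\mathcal Q_e=\mathcal H^k$, and let $\mathcal L_e$ be the union of the high levels.
- If $\sigma_e$ exists, let $\mathcal Q_e=\mathcal L_e=\{\sigma_e\diamond Y\mid Y\in\mathcal H^n\}$.

Define
$$\mathcal L=\{e*Y\mid e\in N,\ Y\in\mathcal L_e\},\qquad \mathcal Q=\{\emptyset\}\cup\{e*Y\mid e\in N,\ Y\in\mathcal Q_e\}.$$

The classes $\mathcal Q_e$ are uniformly $\Pi^0_1$. A tree for $\mathcal Q_e$ copies $S_k$ at each length $s$ for which no $\sigma_e$ of length at most $s$ exists. At all other lengths it contains the strings $\sigma_e\diamond\tau$ with $\tau\in S_n$. This is a tree because $\sigma_e\in S_k$. It follows that $\mathcal Q$ is a $\Pi^0_1$ class too, since any element of a nonempty set determines the column to be checked.

*A team for $\mathcal L$.* We use $b=(n+1)j-m$ members, so that $c=j/b$. Of these, $j-m$ refute at once. The remaining $nj$ members refute when they discover that the input is outside $\mathcal Q$. Until then they act as follows.

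They conjecture $\emptyset$ until a positive datum reveals a column $e$. They then read the input as $e*Y$ and search for $\sigma_e$. While the search has not succeeded, $j$ members run the learner for each high level and $m$ members run the learner for each low level. This uses $(n-m)j+jm=nj$ members. If $\sigma_e$ is found, they regroup: $j$ members run the learner for each level of $\mathcal H^n$ on the part of $Y$ after $\sigma_e$. All conjectures are translated into grammars for the coded sets.

Every member of $\mathcal L\cup\{\emptyset\}$ is identified by at least $j$ members. Every other member of $\mathcal Q$ is identified by at least $m$ members and refuted by $j-m$. Every set outside $\mathcal Q$ is refuted by all. Thus $\mathcal L\in\mathbf{Prob}^c\mathbf{EInfRef}$.

*No machine does better.* Suppose that $\mathbf M_e$ witnesses $\mathcal L\in\mathbf{Prob}^q\mathbf{EInfJRef}$ with $q>c$. For any fixed string $\sigma$, we can run $\mathbf M_e$ on $e*(\sigma\diamond Y)$ and decode its grammars. This gives a machine for the input $Y$ with the same probability of refutation and at least the same probability of identification. So Lemma 10(c) applies to $\mathbf M_e$ on these coded copies of the levels.

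*Case 1:* $\sigma_e$ exists.

For every $Y\in\mathcal H^n$, the set $e*(\sigma_e\diamond Y)$ is in $\mathcal L$. On it, $\mathrm{id}\ge q$ and $\mathrm{ref}>1-nc$. Lemma 10(c) gives $nq+1-nc\le1$, contrary to $q>c$.

*Case 2:* $\sigma_e$ does not exist.

Then $\mathrm{ref}(e*Y)\le1-nc$ for all $Y\in\mathcal H^k$. If $Y$ is on a high level, then $\mathrm{id}(e*Y)\ge q$. If $Y$ is on a low level, then $e*Y$ is outside the closure of $\mathcal L$, by Lemma 10(b) and the presence of $\langle e,0\rangle$. Hence $\mathrm{id}(e*Y)+\mathrm{ref}(e*Y)\ge q$, and so
$$\mathrm{id}(e*Y)\ge q-1+nc>(n+1)c-1=\frac{mc}{j}.$$
Lemma 10(c) now gives the contradiction
$$1\ \ge\ q+(j-1)\frac{mc}{j}+(n-m)q\ >\ c\Bigl(n+1-\frac mj\Bigr)=1.$$

Finally, suppose $c>1/2$. Then $n=m=1$, so there are no high levels, and $\mathcal H^n=\{\emptyset\}$. Thus $\mathcal L$ has one finite language in each column $e$ for which $\sigma_e$ exists, and no others. Canonical indices of these languages can be enumerated. There is at least one, because some $\mathbf M_e$ always refutes. So $\mathcal L$ is an indexed family. A **TxtFin**-learner reads $e$ from the first number in the text and waits for $\sigma_e$. ∎

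The following theorem gives the strongest form of Jain's separation that Proposition 4 permits. It needs only a small change to his Theorem 32.

**Theorem 13** *There is an indexed family $\mathcal L\in\mathbf{TxtFin}$ of pairwise disjoint finite languages that is not in $\mathbf{Prob}^q\mathbf{EInfJRef}$ for any $q>1/2$.*

PROOF. With $r_e$ as above, let $\sigma_e$ be the first binary string with $r_e(\sigma_e)>1/2$. Put $\mathcal L=\{e*(\sigma_e\diamond0^\infty)\mid\sigma_e\text{ exists}\}$. As before, this class has the stated form.

Suppose $\mathbf M_e$ succeeds with probability $q>1/2$. If $\sigma_e$ exists, then $\mathbf M_e$ refutes a member of $\mathcal L$ with probability above $1/2$, which is impossible. Otherwise, take a set $Y$ that is not r.e. Then $e*Y$ is outside the closure of $\mathcal L$, but $\mathrm{id}(e*Y)=0$ and $\mathrm{ref}(e*Y)\le1/2$. This is impossible too. ∎

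We can now state the classification.

**Corollary 14** *Let $\mathbf J$ be **EInfRef** or **EInfJRef**.*

*(a) For $0<p<q\le1$, we have $\mathbf{Prob}^p\mathbf J=\mathbf{Prob}^q\mathbf J$ iff $[p,q)$ contains no critical number.*

*(b) The positive $\mathbf J$-values are exactly the critical numbers. Every class with a positive value has a team that attains it.*

*(c) The $\mathbf J$-values of classes in **InfEx** are exactly $1/2$ and the numbers $j/(2j-1)$ for $j\ge1$. Each occurs for an indexed family in **TxtFin** consisting of pairwise disjoint finite languages.*

*For **InfRef** and **InfJRef**, parts (a) and (b) hold with the numbers $1/n$ in place of the critical numbers.*

PROOF. Part (a) follows from Theorems 8(a) and 12. Theorem 12 also realizes each critical number as a value. Conversely, suppose a class has value $v>0$. Choose $0<p<v$ with no critical number in $[p,v)$. Theorem 8(a) gives a team whose success probability is a critical number $q\ge v$, so $q=v$. This proves (b). Part (c) follows from (b), Proposition 4, and Theorems 12 and 13.

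For the last statement, use Theorem 8(b) and the classes $\mathcal H^n$. A team with one learner for each level, all refuting outside $\mathcal H^n$, shows that $\mathcal H^n\in\mathbf{Prob}^{1/n}\mathbf{InfRef}$. Lemma 10(c) excludes every larger probability of identification. ∎

## 5 Learning from Texts

For texts, finitely identifiable classes have no intermediate values.

**Theorem 15** *If $\mathcal L\in\mathbf{TxtFin}\cap\mathbf{Prob}^p\mathbf{ETxtJRef}$ for some $p>1/2$, then $\mathcal L\in\mathbf{ETxtJRef}$.*

PROOF. Let $\mathbf F$ be a **TxtFin**-learner for $\mathcal L$, and let $\mathbf M$ be the given probabilistic machine. We use a probabilistic version of the locking sequences of [BB75]. Call $\sigma$ *steady for $X$* if:

- $\mathrm{content}(\sigma)\subseteq X$ and $\mathbf F(\sigma)$ is a number;
- for every $\tau$ with $\mathrm{content}(\tau)\subseteq X$, with probability at least $1/2$, $\mathbf M$ outputs one and the same number on all segments from $\sigma$ to $\sigma\diamond\tau$.

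If $\mathbf F(\sigma)$ is a number, then the only member of $\mathcal L$ that can contain $\mathrm{content}(\sigma)$ is $W_{\mathbf F(\sigma)}$.

**Claim 16** *(a) Every $L\in\mathcal L$ has a steady sequence.*

*(b) If $\sigma$ is steady for a finite set $D$ contained in no member of $\mathcal L$, then $\mathrm{card}(D)\le2|\sigma|+1$.*

PROOF. (of Claim) (a) Suppose not. Start with a segment for $L$ on which $\mathbf F$ has made its conjecture. Alternately append the next entry of a fixed text for $L$ and a $\tau$ that violates the second condition. On the resulting text there are arbitrarily late positions from which $\mathbf M$ keeps a number with probability less than $1/2$. So $\mathrm{id}\le1/2$ on this text, a contradiction.

(b) At most one member of $\mathcal L$ contains $\mathrm{content}(\sigma)$. By adding at most one element of $D$ to $\mathrm{content}(\sigma)$, we therefore get a set $D_0$ contained in no member of $\mathcal L$.

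Let $D_0\subseteq Y\subseteq D$, and take a text for $Y$ extending $\sigma$. With probability at least $1/2$, $\mathbf M$ converges to the number it outputs on $\sigma$. With probability above $1/2$, it identifies or refutes the text. These events intersect, so some possible output on $\sigma$ is a grammar for $Y$. There are at most $2^{|\sigma|}$ such outputs and $2^{\mathrm{card}(D-D_0)}$ sets $Y$. Hence $\mathrm{card}(D-D_0)\le|\sigma|$, which gives (b). □

Our deterministic machine acts as follows on $T[s]$, where $D=\mathrm{content}(T[s])$.

1. It refutes if $\mathrm{ref}_{\mathbf M}(\sigma)>1/2$ for some $\sigma$ with $|\sigma|\le s$ and $\mathrm{content}(\sigma)\subseteq D$.
2. Otherwise it considers the $\sigma$ with $2|\sigma|+1<\mathrm{card}(D)$ that satisfy the definition of steadiness for $D$ when $\tau$ is restricted to length at most $s$. If there are any, it outputs $\mathbf F(\sigma)$ for the one with least code.
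3. If there are none, it outputs a canonical grammar for $D$.

Let $T$ be a text for $X$ that is never refuted. A sequence passes the test in step 2 for almost all $s$ if it is steady for $X$ and $2|\sigma|+1<\mathrm{card}(X)$. Otherwise it fails for almost all $s$. If a sequence of the first kind exists, the machine converges to $\mathbf F(\sigma)$ for the least one. If none exists and $X$ is finite, then only finitely many sequences are ever tested, and the machine converges to the canonical grammar for $X$.

*Case 1:* $X\in\mathcal L$.

Step 1 never applies to a text for $X$. Each of the two limits just described is correct, and Claim 16(a) provides the first when $X$ is infinite.

*Case 2:* $T$ contradicts $\mathcal L$ and is not refuted.

Some finite $D_0\subseteq X$ lies in no member of $\mathcal L$. If $X$ were infinite, some set between $D_0$ and $X$ would not be r.e. On a text for that set, $\mathbf M$ would have $\mathrm{id}=0$ and $\mathrm{ref}\le1/2$, which is impossible. So $X$ is finite. By Claim 16(b), the machine converges to the canonical grammar for $X$. ∎

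Thus every class witnessing Theorem 25 of [Jai98] has **ETxtJRef**-value exactly $1/2$. Our last theorem shows that **TxtFin** cannot be replaced by **TxtEx** in Theorem 15. The idea of dividing committed conjectures among several targets comes from [Fre79] and, for teams of text learners, [JS96].

**Theorem 17** *For each $j\ge2$, some class in **TxtEx** has **ETxtJRef**-value $c=j/(2j-1)$.*

PROOF. For each $e$ we enumerate a set $A_e\subseteq\{\langle e,y\rangle\mid y\ge1\}$ and extend a sequence $\sigma$. Initially both consist of $\langle e,1\rangle$ alone. Go to stage 1.

Stage $s$

1. Append $\#$ to $\sigma$, and put $k_s=|\sigma|$. For extensions $\tau$ of $\sigma$, let $\pi(\tau)$ be the probability that $\mathbf M_e$ outputs one and the same number on all initial segments of $\tau$ of length at least $k_s$.
2. While $\pi(\sigma)>c+2/s$, do the following.

   2.1. Put $j-1$ new elements $x_1,\ldots,x_{j-1}$ into $A_e$, each larger than the number of steps performed so far. For the current $A_e$, set $D_h=A_e-\{x_h\}$ for $1\le h<j$, and $D_j=A_e$.

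   2.2. Search for an extension $\tau$ of $\sigma$ with $\mathrm{content}(\tau)\subseteq A_e$ and $\pi(\tau)<\pi(\sigma)-1/s$.

   2.3. Replace $\sigma$ by an extension of $\tau$ whose content is $A_e$.
3. Go to stage $s+1$.

End stage $s$

The sets $A_e$ are uniformly recursive. Each completed pass through the loop lowers $\pi(\sigma)$ by more than $1/s$. Hence either all stages end, or some search in step 2.2 runs forever. In the latter case we say that $e$ *stalls*, and $D_1,\ldots,D_j$ denote the last sets defined.

If $e$ does not stall, put into $\mathcal L$ the set $A_e$ and the sets $E\cup\{\langle e,0\rangle\}$ for all finite $E\subseteq A_e$. If $e$ stalls, put in only the sets $E\cup\{\langle e,0\rangle\}$ with $E\subseteq A_e$ and $E\notin\{D_1,\ldots,D_j\}$. In that case $D_1,\ldots,D_j$ are exactly the subsets of $A_e$ contained in no member of $\mathcal L$, since they form an upward closed family of nonempty subsets of $A_e$.

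*A team for $\mathcal L$.* Let $V_{e,h}$ be the union of all values of $\mathrm{content}(\sigma)$ and of $D_h$ during the construction for $e$. These sets are uniformly r.e. We have $V_{e,h}=D_h$ if $e$ stalls, and $V_{e,h}=A_e$ otherwise.

The team has $j-1$ members that refute at once and $j$ active members. The $h$-th active member conjectures $\emptyset$ until a datum reveals a column $e$. It refutes on seeing a number outside $A_e\cup\{\langle e,0\rangle\}$. Otherwise it conjectures the finite set of data seen if $\langle e,0\rangle$ has appeared, and a fixed grammar for $V_{e,h}$ if not.

Each active member identifies $\mathcal L$, so $\mathcal L\in\mathbf{TxtEx}$. Suppose a text contradicts $\mathcal L$ and the active members do not refute it. Its content is then a subset of $A_e\cup\{\langle e,0\rangle\}$ for some $e$ that stalls. So it is either a finite set containing $\langle e,0\rangle$ or one of the $D_h$. At least one active member identifies it, and $j$ of the $2j-1$ members succeed.

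*No machine does better.* Suppose $\mathbf M_e$ succeeds with probability $q>c$.

*Case 1:* $e$ does not stall.

The values of $\sigma$ build a text for $A_e\in\mathcal L$. The probability that $\mathbf M_e$ keeps a number from position $k_s$ on is at most $c+2/s$. Since $k_s\to\infty$, we get $\mathrm{id}\le c$ on this text, a contradiction.

*Case 2:* $e$ stalls in stage $s$.

For the final $\sigma$, let $S$ be the event whose probability is $\pi=\pi(\sigma)>c+2/s$. For each $h$, take a text for $D_h$ extending $\sigma$. Because the search fails, with probability at least $\pi-1/s$ the event $S$ occurs and $\mathbf M_e$ keeps its output on $\sigma$ forever. This text contradicts $\mathcal L$, so $\mathbf M_e$ converges to a wrong grammar with probability less than $1-c$. Hence
$$\Pr\bigl[S\text{ occurs and }\mathbf M_e(\sigma)\text{ is a grammar for }D_h\bigr]>\pi-\frac1s-(1-c).$$
These $j$ events are disjoint subsets of $S$. Summing and using $j(1-c)=(j-1)c$ gives
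$$\pi<c+\frac{j}{(j-1)s}\le c+\frac2s,$$
a contradiction. ∎

## 6 Conclusions

Jain allowed a learner to identify an unrepresentative input instead of refuting it, and showed that finitely identifiable classes may still have no learner. We measured this failure by the best success probability of a probabilistic machine. For informants we found all possible values, together with teams that attain them and classes that admit nothing better. They form a set of order type $\omega^2$, whereas compulsory refutation gives only Pitt's numbers $1/n$. For finitely identifiable classes, informants give the values $1/2$ and $j/(2j-1)$, while texts give only $1/2$ and $1$.

We do not know whether a class in **TxtEx** can have an **ETxtJRef**-value other than $1/2$ and the numbers $j/(2j-1)$. The proof of Theorem 8 does not carry over, because Lemma 6 uses negative data to discard grammars that generate too much.

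## References

[Amb08] A. Ambainis. Probabilistic and team PFIN-type learning: general properties. *Journal of Computer and System Sciences*, 74:457–489, 2008.

[BB75] L. Blum and M. Blum. Toward a mathematical theory of inductive inference. *Information and Control*, 28:125–155, 1975.

[CCSSW86] D. Cenzer, P. Clote, R. Smith, R. Soare, and S. Wainer. Members of countable $\Pi^0_1$ classes. *Annals of Pure and Applied Logic*, 31:145–163, 1986.

[DKV95] R. Daley, B. Kalyanasundaram, and M. Velauthapillai. Breaking the probability 1/2 barrier in FIN-type learning. *Journal of Computer and System Sciences*, 50:574–599, 1995.

[Fre79] R. Freivalds. Finite identification of general recursive functions by probabilistic strategies. In *Fundamentals of Computation Theory*, pages 138–145. Akademie-Verlag, 1979.

[Gol67] E. M. Gold. Language identification in the limit. *Information and Control*, 10:447–474, 1967.

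[Jai98] S. Jain. Learning with refutation. *Journal of Computer and System Sciences*, 57:356–365, 1998.

[JKWZ03] S. Jain, E. Kinber, R. Wiehagen, and T. Zeugmann. On learning of functions refutably. *Theoretical Computer Science*, 298:111–143, 2003.

[JS96] S. Jain and A. Sharma. Computational limits on team identification of languages. *Information and Computation*, 130:19–60, 1996.

[KZ91] E. Kinber and T. Zeugmann. One-sided error probabilistic inductive inference and reliable frequency identification. *Information and Computation*, 92:253–284, 1991.

[LW94] S. Lange and P. Watson. Machine discovery in the presence of incomplete or ambiguous data. In *Algorithmic Learning Theory (AII '94 and ALT '94)*, volume 872 of *Lecture Notes in Artificial Intelligence*, pages 438–452. Springer-Verlag, 1994.

[MA93] Y. Mukouchi and S. Arikawa. Inductive inference machines that can refute hypothesis spaces. In *Algorithmic Learning Theory (ALT '93)*, volume 744 of *Lecture Notes in Artificial Intelligence*, pages 123–136. Springer-Verlag, 1993.

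[MS03] W. Merkle and F. Stephan. Refuting learning revisited. *Theoretical Computer Science*, 298:145–177, 2003.

[Pit89] L. Pitt. Probabilistic inductive inference. *Journal of the ACM*, 36:383–433, 1989.

[Soa87] R. Soare. *Recursively Enumerable Sets and Degrees*. Springer-Verlag, 1987.
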